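# Sharp Limits of Model Reduction for Neural-Synaptic Networks under a Contractivity Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Centorrino, Bullo and Russo wrote Hopfield and firing-rate networks with Hebbian or Oja-like plasticity as systems with $n+m$ states, one for each neuron and synapse, and gave a contractivity test for each model. We determine how much further the number of states can be reduced. We consider networks that pass their test, have no self-loops, use an activation with positive slope and constant synaptic stimuli, and start at rest. A reduced model must reproduce every neuron within $\varepsilon$, at all times and for all inputs of a given amplitude. It may be nonlinear and time-varying, with continuous resets at scheduled times. If the margin in the test and the mean learning strength per neuron are bounded below, then for $\varepsilon$ below a constant the least possible number of states is
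$$\Theta\big(\min\{\,n+m,\ n\,\varepsilon^{-2/5}\,\}\big),$$
uniformly over graphs and sign patterns. The lower bound is topological. The upper bound compresses the synaptic memory online; it controls the number of states but not the computational cost. For each fixed network we also find the exact minimum when $\varepsilon$ is sufficiently small. It is $n+m$ under the Oja-like rule, while the Hebbian rule saves exactly one state per reciprocal pair of synapses.

## I. Introduction

When synapses change on the time scale of neural activity, every weight becomes a state variable. Synapses greatly outnumber neurons, so they dominate the dimension of the coupled system. Centorrino, Bullo and Russo [1] used the sparsity of neural circuits to reduce this dimension from $n+n^2$ to $n+m$, where $m$ is the number of synapses. They then proved that the resulting systems contract under explicit conditions.

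There is reason to expect further savings. All $m$ weights are driven by only $n$ signals, they are visible only through their effect on those signals, and a contracting network forgets its past. On the other hand, a well-chosen input can write a pattern into the weights and a later input can retrieve it. We ask how many states any model needs in order to reproduce the input-output behavior of such a network, and we answer this up to a constant factor.

### A. Related Literature

Stability and bifurcations of coupled neural-synaptic dynamics are studied in [1]–[4]. The Hebbian rule preserves symmetry of the weights when its coefficients are symmetric [1], [5], which makes some states redundant. It is also known that the weights can be replaced by an integral over past activity [6], [7]. This representation is the starting point of our upper bound.

For linear systems, the limits of model reduction are described by Hankel singular values or, equivalently, Kolmogorov widths [8]. Exact minimal realizations of nonlinear systems are characterized by accessibility and observability [9]. Reduction methods for recurrent networks with fixed weights appear in [10], [11], and the exact continuous state dimension of online ridge regression is found in [12]. We are not aware of an earlier lower bound on the order of approximate models for the networks in [1].

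Our proofs use several ideas from approximation theory and streaming. The use of the Borsuk–Ulam theorem against continuous encoders is due to DeVore, Howard and Micchelli [13], and we borrow a sphere embedding from Siegel [14]. Alon and Klartag [15] determined the number of bits needed to store approximate inner products, and used the low-$M^*$ estimate for related dimension reduction. Deterministic covariance sketches [16] and streaming attention [17] are also close in spirit. These works do not provide the guarantee needed here: a continuous code, valid for all data and at every vertex of an arbitrary graph, with no logarithmic overhead. The online computation of Haar coefficients is standard [18].

### B. Contributions

Under the assumptions of Section III, we prove the following for all four models of [1].

(i) At sufficiently high accuracy, the formulation of [1] is exactly minimal for the Oja-like rule. For the Hebbian rule it is minimal if and only if no two neurons are reciprocally connected (Theorem 7).

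(ii) If the mean learning strength per neuron is bounded below, every model with small error $\varepsilon$ needs $\Omega(\min\{n+m,n\varepsilon^{-2/5}\})$ states, even if it reproduces only the neurons (Theorem 9).

(iii) If the contractivity test holds with a fixed margin, $O(n\varepsilon^{-2/5})$ states with scheduled resets suffice to reproduce both neurons and weights, whatever the number of synapses (Theorem 12).

The exponent has a simple heuristic explanation. Bounded inputs produce Lipschitz activities. Storing $k$ local averages per neuron leaves fluctuations of size $k^{-1}$, whose correlations have size $k^{-2}$. Another $k$ numbers per neuron can record these correlations to relative accuracy $k^{-1/2}$. The remaining error is $k^{-5/2}$.

## II. Mathematical Background

We write $\circ$ for the entrywise product and $[x]$ for the diagonal matrix with diagonal $x$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. We set $x_+=\max\{x,0\}$.

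### A. Continuous Encodings

The Borsuk–Ulam theorem states that a continuous map from the sphere $S^D$ to $\mathbb R^N$, with $N\le D$, takes the same value at some pair of antipodal points.

**Lemma 1** ([14], proof of Proposition 2). *For even $M$, there is an odd continuous map $S^{M/2}\to[-1,1]^M$ each of whose values has at least $M/2$ coordinates equal to $\pm1$.*

The next two facts are standard.

**Lemma 2** (Decoding). *Let $\mathcal K$ be a compact metric space, let $\mathsf E:\mathcal K\to\mathbb R^N$ be continuous, and let $f$ be a continuous map from $\mathcal K$ to a finite-dimensional space with a seminorm. Suppose that $\delta>0$ and that $\mathsf E(x)=\mathsf E(x')$ implies $\|f(x)-f(x')\|\le\delta$. Then some smooth map $\mathsf D$ satisfies $\|\mathsf D(\mathsf E(x))-f(x)\|\le2\delta$ on $\mathcal K$.*

*Proof.* By compactness, there is $\eta>0$ such that $\|\mathsf E(x)-\mathsf E(x')\|_2<\eta$ implies $\|f(x)-f(x')\|\le2\delta$. Cover $\mathsf E(\mathcal K)$ by finitely many open balls of radius $\eta$ with centers $\mathsf E(x_\nu)$. Take $\mathsf D=\sum_\nu\chi_\nu f(x_\nu)$, where $(\chi_\nu)$ is a subordinate smooth partition of unity on $\mathsf E(\mathcal K)$. ∎

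**Lemma 3** (Embedding). *If $\Sigma$ is a semialgebraic set of dimension at most $D$, some linear map into $\mathbb R^{2D+1}$ is injective on $\Sigma$.*

*Proof.* The set $\Sigma-\Sigma$ has dimension at most $2D$; see [19] for semialgebraic dimension theory. For each $v\ne0$, the matrices with $2D+1$ rows that annihilate $v$ have codimension $2D+1$. Their union over nonzero $v\in\Sigma-\Sigma$ therefore has positive codimension. ∎

### B. Probabilistic Estimates

The Gaussian width of a bounded set $\mathcal T$ is $w(\mathcal T)=\mathbb E\sup_{x\in\mathcal T}\langle g,x\rangle$, where $g$ is a standard Gaussian vector. We use three classical results.

- *Low-$M^*$ estimate* [20, Theorem 9.4.2]. If $0\in\mathcal T$, there is a linear map $S$ into $\mathbb R^N$ such that $\|x\|_2\le Cw(\mathcal T)/\sqrt N$ on $\mathcal T\cap\ker S$. Here $C$ is absolute.
- *Grothendieck's inequality* [20, Theorem 3.5.1]. For vectors $f_i,g_j$ in a Euclidean unit ball and any real matrix $B$,
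$$\sum_{i,j}B_{ij}\langle f_i,g_j\rangle\le2\max_{\sigma,\tau\in\{\pm1\}^n}\sigma^{\mathsf T}B\tau .$$
- *Khintchine, symmetrization and contraction inequalities* [21]. Let $s_j$ be independent and uniform in $\{\pm1\}^k$, and let $b_j\ge0$. Then $\mathbb E|\langle v,s_j\rangle|\ge\|v\|_2/2$, and
$$\mathbb E\sup_{\|v\|_2\le1}\sum_jb_j\big(\mathbb E|\langle v,s_j\rangle|-|\langle v,s_j\rangle|\big)\le4\Big(k\sum_jb_j^2\Big)^{1/2}.\tag{1}$$

## III. Modeling

### A. Coupled Neural-Synaptic Models

The four models of [1] can be written together as
$$\begin{aligned}\dot y&=-c_ny+\Gamma\big(Wr(y)+u\big),\\ \dot W&=H\circ pp^{\mathsf T}-\big(c_sI+c_o[p]^2\big)W+\bar U,\qquad p=\Phi(y).\end{aligned}\tag{2}$$
Here $y\in\mathbb R^n$, the decay rates $c_n,c_s$ are positive, and $\Phi$ applies an activation $\phi$ to each coordinate. The Hopfield models have $(\Gamma,r)=(\mathrm{id},\Phi)$, and the firing-rate models have $(\Gamma,r)=(\Phi,\mathrm{id})$. The rule is Hebbian if $c_o=0$ and Oja-like if $c_o>0$.

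A synapse is a pair $(i,j)$ with $H_{ij}\ne0$; both signs are allowed. Let $m\ge1$ be the number of synapses and $d$ the maximum in-degree. Let $h_{\max}$ and $\bar u_{\max}$ be the largest absolute entries of $H$ and $\bar U$.

**Assumptions.** The following hold throughout.

(A1) The activation is $C^1$, with $0\le\phi\le\phi_{\max}$ and $0<\phi'\le1$.

(A2) The diagonal of $H$ is zero. The matrix $\bar U$ is constant and supported on the synapses.

(A3) The margin $\gamma:=c_n-dw_{\max}-r_{\max}L$ is positive, where
$$w_{\max}=\frac{h_{\max}\phi_{\max}^2+\bar u_{\max}}{c_s},\qquad L=\frac{2d\phi_{\max}(h_{\max}+c_ow_{\max})}{c_s}.$$
Here $r_{\max}=\phi_{\max}$ in the Hopfield case and $r_{\max}=\phi_{\max}/c_n$ in the firing-rate case.

*Remark 1.* Expanding (A3) gives exactly the four contractivity tests of [1]. For the Hopfield-Hebbian model, it reads $c_nc_s>3dh_{\max}\phi_{\max}^2+d\bar u_{\max}$.

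Fix any $u_{\max}>0$. An input is *admissible* if it is piecewise continuous and $\|u(t)\|_\infty\le u_{\max}$. The network starts at its equilibrium $(y^*,W^*)$ for $u=0$, and we set $p^*=\Phi(y^*)$. By the invariance results of [1], $y$ is bounded, $\|r(y)\|_\infty\le r_{\max}$, and $|W_{ij}|\le w_{\max}$. Moreover, $W$ vanishes off the synapses.

The *mean learning strength* is
$$\beta:=\frac1n\sum_{i,j}|H_{ij}|.$$
From now on, $c$, $C$ and other unspecified positive constants depend only on $\phi,\phi_{\max},c_n,c_s,c_o,u_{\max}$ and on positive lower bounds for $\beta$ and $\gamma$. They do not depend on $n$, $d$ or the graph. Assumption (A3) gives $dh_{\max}\le C$ and $dw_{\max}\le C$, and hence $\|y\|_\infty\le C$.

### B. Reduced Models

**Definition 4.** A *model of order $N$* is a system
$$\dot z=\mathcal F(t,z,u),\qquad z(t_\nu)=\mathcal R_\nu\big(z(t_\nu^-)\big),\qquad\hat y=\mathcal O(t,z),$$
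with a fixed initial state in $\mathbb R^N$ and a fixed, locally finite, possibly empty set of reset times $t_\nu$. The maps $\mathcal R_\nu$ are continuous. The field $\mathcal F$ is piecewise continuous in $t$ and locally Lipschitz in $(z,u)$, locally uniformly in $t$. Solutions must exist for all time for every admissible input.

The model is *$\varepsilon$-accurate* if $\|\hat y(t)-y(t)\|_\infty\le\varepsilon$ for all $t\ge0$ and all admissible inputs. The least order of such a model is $N(\varepsilon)$.

The formulation of [1] shows that $N(0)\le n+m$.

*Remark 2.* Our lower bounds use only two properties of a model. Its state depends continuously on the input, and equal states at a given time produce equal outputs under a common future input. They apply in particular to fixed-weight recurrent networks with Lipschitz activations and arbitrary readouts.

## IV. Minimal Order of the Models

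We first show how inputs write and read the weights. We then prove the two lower bounds and construct a matching model.

### A. Writing and Reading the Synapses

For a continuous signal $p$ with values in $[0,\phi_{\max}]^n$, let $\mathcal W[p]$ solve the second equation of (2) from $W^*$. Set
$$\Lambda_i(s,t)=\exp\Big(-\int_s^t(c_s+c_op_i^2)\Big).$$
Variation of constants gives
$$\mathcal W[p]_{ij}(t)=\Lambda_i(0,t)W^*_{ij}+\bar U_{ij}\int_0^t\Lambda_i(s,t)\,ds+H_{ij}\int_0^t\Lambda_i(s,t)p_i(s)p_j(s)\,ds.\tag{3}$$
In particular, $|\mathcal W[p]_{ij}|\le w_{\max}$. For two signals, the difference $E=\mathcal W[p]-\mathcal W[\tilde p]$ satisfies
$$\dot E_{ij}=-(c_s+c_op_i^2)E_{ij}+H_{ij}(p_ip_j-\tilde p_i\tilde p_j)-c_o(p_i^2-\tilde p_i^2)\mathcal W[\tilde p]_{ij}.$$
Therefore
$$\big\|E(t)-[\Lambda(t_0,t)]E(t_0)\big\|_\infty\le L\sup_{[t_0,t]}\|p-\tilde p\|_\infty.\tag{4}$$

**Lemma 5** (Writing). *There is a constant $\rho>0$ such that every continuous, piecewise $C^1$ path with $y(0)=y^*$, $\|y-y^*\|_\infty\le\rho$ and $\|\dot y\|_\infty\le\rho$ is the response to an admissible input.*

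*Proof.* The required input is
$$u=\Gamma^{-1}(\dot y+c_ny)-\mathcal W[\Phi(y)]\,r(y).\tag{5}$$
It vanishes on the constant path $y^*$. We have $c_ny^*=\Gamma(W^*r(y^*))$ and $\|W^*r(y^*)\|_\infty\le C$. By (A1), $\Gamma^{-1}$ is defined and $C$-Lipschitz within distance $c$ of $c_ny^*$. Together with (4), this gives $\|u\|_\infty\le C\rho$ for small $\rho$. ∎

We call these paths *small*. By (A1), there is also a constant $\rho_0>0$ such that $\Phi^{-1}(p^*+q)$ is small whenever $q$ is continuous and piecewise $C^1$, with $q(0)=0$ and $\|q\|_\infty,\|\dot q\|_\infty\le\rho_0$. In each family of small paths below, the input (5) depends continuously on the parameters in the supremum norm. Hence so does the state of any model.

**Lemma 6** (Reading). *Suppose the inputs generating two small paths $y^\pm$ bring an $\varepsilon$-accurate model to the same state at time $T$. Then*
$$\|y^+(T)-y^-(T)\|_\infty\le2\varepsilon,\qquad\|W^+(T)-W^-(T)\|_\infty\le C\varepsilon.$$

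*Proof.* The first claim is immediate. Put $E=W^+-W^-$ and let $e$ be row $i$ of $E(T)$. Near $y^*$, the map $r$ acts coordinatewise with slope at least $c$. Hence one of the two points $\bar y=y^*\pm\rho\operatorname{sign}(e)$ satisfies
$$|\langle e,r(\bar y)\rangle|\ge c\|e\|_1 .$$

Extend $y^+$ linearly to $\bar y$ on $[T,T+2]$ and hold it there until $T+3$. The extended path is small. Apply its input to both copies of the network after time $T$. The model gives the same output in both cases, so $\xi=y^+-y^-$ satisfies $\|\xi\|_\infty\le2\varepsilon$ on $[T,T+3]$.

The arguments of $\Gamma$ are bounded by $C$. By the mean value theorem,
$$\dot\xi_i=-c_n\xi_i+\kappa(t)\Big(E\,r(y^+)+W^-\big(r(y^+)-r(y^-)\big)\Big)_i,\qquad c\le\kappa(t)\le1.$$
On $[T+2,T+3]$, estimate (4) turns this into
$$\dot\xi_i=\kappa(t)\Lambda_i(T,t)\langle e,r(\bar y)\rangle+O(\varepsilon),$$
where $\Lambda_i(T,t)\ge c$. Integration gives $|\langle e,r(\bar y)\rangle|\le C\varepsilon$, and so $\|e\|_1\le C\varepsilon$. ∎

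### B. The Exact Order at High Accuracy

Set $m^\circ=m$ if $c_o>0$. If $c_o=0$, let $m^\circ$ be the number of unordered pairs of neurons joined by at least one synapse.

**Theorem 7** (Exact order). *Under (A1)–(A3), there is $\varepsilon_*>0$, depending on the network, such that $N(\varepsilon)=n+m^\circ$ for $0\le\varepsilon<\varepsilon_*$.*

*Proof.* If $c_o=0$, then on each synapse the quantity $S_{ij}=(W_{ij}-\bar U_{ij}/c_s)/H_{ij}$ solves
$$\dot S_{ij}=p_ip_j-c_sS_{ij},\qquad S_{ij}(0)=p_i^*p_j^*/c_s .$$
One state per connected pair therefore suffices. Thus $N(0)\le n+m^\circ$ under either rule.

For the lower bound, let $\mathcal E$ contain all synapses if $c_o>0$, and one synapse from each connected pair if $c_o=0$. Consider $p=p^*+q$, where the $q_j$ are nonzero, nonnegative tent functions with disjoint closed supports $I_j\subset(0,1)$. Take their heights and slopes at most $\rho_0/2$. By avoiding finitely many heights, we can ensure that
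$$\int_{I_j}(p_j^2-p_i^2)\ne0\qquad\text{for all }i\ne j.\tag{6}$$

We claim that the derivative at $p$ of the map $p\mapsto(\mathcal W[p]_{ij}(1))_{(i,j)\in\mathcal E}$, taken along smooth perturbations supported in $(0,1)$, is onto. Let a matrix $\lambda$ supported on $\mathcal E$ annihilate its range. Write $\Lambda_i=\Lambda_i(s,1)$. Linearizing the synaptic equation shows that, for every $i$ and $s\in(0,1)$,
$$\sum_j\big(\lambda_{ij}H_{ij}\Lambda_i+\lambda_{ji}H_{ji}\Lambda_j\big)p_j-2c_o\Lambda_ip_i\sum_j\lambda_{ij}W_{ij}=0.$$
Fix $j\ne i$. At either endpoint of $I_j$, the function $p_j$ has a corner, while every other function in this identity is $C^1$. Hence, at both endpoints,
$$\lambda_{ij}H_{ij}\Lambda_i+\lambda_{ji}H_{ji}\Lambda_j=0.$$
If $c_o=0$, at most one of $\lambda_{ij},\lambda_{ji}$ can be nonzero, so both vanish. If $c_o>0$, condition (6) says that $\Lambda_i/\Lambda_j$ differs at the two endpoints, and again both vanish. This proves the claim.

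By the inverse function theorem, there are $m^\circ$ perturbations such that $W(1)$ is an injective function of their coefficient vector $\alpha$ near $0$. On $[1,2]$, move $y$ linearly from $y^*$ to $y^*+\omega$. For fixed $\omega$, the matrix $W(2)$ is an injective affine function of $W(1)$. Thus $(\alpha,\omega)\mapsto(y(2),W(2))$ is continuous and injective on a closed ball about $0$ in $\mathbb R^{m^\circ+n}$, chosen so that all the paths are small.

By compactness, the images of antipodal boundary points are at distance at least some $\Delta>0$. If an $\varepsilon$-accurate model has order less than $n+m^\circ$, the Borsuk–Ulam theorem and Lemma 6 give $\Delta\le C\varepsilon$. This is impossible for small $\varepsilon$. ∎

### C. A Lower Bound Uniform over Networks

We next choose presynaptic patterns that allow many neurons to store $k$ numbers each.

**Lemma 8.** *For every integer $1\le k\le cd$, there are disjoint sets of neurons $P,Q$ with $|P|\ge cn$, and vectors $s_j\in\{\pm1\}^k$ for $j\in Q$, such that*
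$$\sum_{j\in Q}|H_{ij}|\,|\langle v,s_j\rangle|\ge c\|v\|_2\qquad\text{for all }i\in P,\ v\in\mathbb R^k.$$

*Proof.* Since $H$ has zero diagonal, a random bipartition shows that some $Q$ satisfies $\sum_{i\notin Q}\sum_{j\in Q}|H_{ij}|\ge\beta n/4$. Every row sum is at most $dh_{\max}\le C$. So at least $cn$ neurons $i\notin Q$ have $\sum_{j\in Q}|H_{ij}|\ge\beta/8$.

Choose the $s_j$ independently and uniformly. For such an $i$ and a unit vector $v$, the sum in the statement has expectation at least $\beta/16$. With $b_j=|H_{ij}|$, the right side of (1) is at most $4h_{\max}\sqrt{kd}\le C\sqrt{k/d}$. This is at most $\beta/64$ when $k\le cd$.

By Markov's inequality, with probability at least $1/2$ the sum is at least $\beta/32$ for all unit vectors $v$. Some choice of the $s_j$ therefore works for at least half of these neurons. They form $P$. ∎

**Theorem 9** (Lower bound). *Under (A1)–(A3), there are constants $c,\varepsilon_0>0$ such that*
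$$N(\varepsilon)\ge c\min\{n+m,\ n\varepsilon^{-2/5}\}\qquad\text{for }0<\varepsilon\le\varepsilon_0.$$
*They depend on the scalar parameters of Section III and on a lower bound for $\beta$, but not otherwise on the network.*

*Proof.* Take an $\varepsilon$-accurate model of order $N$, with $\varepsilon<\rho$. First, $N\ge n$. Otherwise, apply the Borsuk–Ulam theorem at time $1$ to the paths $y^*+\rho t\omega$ with $\|\omega\|_\infty=1$. Lemma 6 would give $2\rho\le2\varepsilon$.

Let $k$ be even and as in Lemma 8. Fix a nonzero $C^1$ function $\psi$ supported in $(0,1)$, with $|\psi|,|\psi'|\le1$ and $\int\psi=0$. The functions
$$\psi_l(t)=\rho_0k^{-1}\psi(kt-l+1),\qquad l=1,\dots,k,$$
have disjoint supports. For $\theta\in[-1,1]^{P\times k}$, set $p=p^*+q$ with
$$q_i=\sum_l\theta_{il}\psi_l\quad(i\in P),\qquad q_j=\sum_ls_{jl}\psi_l\quad(j\in Q),$$
and all other coordinates zero. These signals define small paths on $[0,1]$.

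Suppose that $N+3n\le|P|k/2$. Let $\theta$ be the odd map of Lemma 1 with $M=|P|k$. By the Borsuk–Ulam theorem, some pair $\pm\theta$ in its image gives the same model state $z(1)$ and the same values of
$$\Lambda_i(0,1),\qquad\int_0^1\Lambda_i(s,1)\,ds,\qquad\int_0^1\Lambda_i(s,1)p_i(s)\,ds\qquad(i\in P).$$
Mark the two trajectories by $\pm$ and write $\Lambda_i^\pm=\Lambda_i^\pm(s,1)$. For $i\in P$ and $j\in Q$, formula (3) now gives
$$W^+_{ij}(1)-W^-_{ij}(1)=H_{ij}\langle v_i,s_j\rangle,\qquad v_{il}=\int_0^1(\Lambda_i^+p_i^+-\Lambda_i^-p_i^-)\psi_l\,ds.$$

We have $p_i^\pm=p_i^*\pm q_i$, so $(p_i^+)^2-(p_i^-)^2=4p_i^*q_i$. Each $\psi_l$ has integral zero, and hence $|\int_s^1q_i|\le\rho_0k^{-2}$. It follows that $|\Lambda_i^+-\Lambda_i^-|\le Ck^{-2}$, and therefore
$$v_{il}=\theta_{il}\int_0^1(\Lambda_i^++\Lambda_i^-)\psi_l^2\,ds+O(k^{-4}).$$
The integral is at least $ck^{-3}$. Thus, for $k$ at least a constant $k_0$, we have $|v_{il}|\ge ck^{-3}$ whenever $|\theta_{il}|=1$.

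Some row of $\theta$ has at least $k/2$ such entries. For that row, $\|v_i\|_2\ge ck^{-5/2}$. Lemmas 8 and 6 yield
$$ck^{-5/2}\le\|W^+(1)-W^-(1)\|_\infty\le C\varepsilon.$$

Consequently, there is a constant $c_1$ such that every even $k$ with $k_0\le k\le c_1\min\{d,\varepsilon^{-2/5}\}$ satisfies
$$4N\ge N+3n>|P|k/2\ge cnk .$$
Take the largest such $k$. If there is none, then $\min\{d,\varepsilon^{-2/5}\}\le C$ and we use $N\ge n$. In both cases $N\ge cn\min\{d,\varepsilon^{-2/5}\}$. Finally, $n+m\le2nd$. ∎

### D. A Matching Reduced Model

Let $a_{ij}=|H_{ij}|/(dh_{\max})$, so that $\sum_ja_{ij}\le1$. Define the seminorm
$$\|X\|_a=\max_i\Big(\sum_ja_{ij}X_{ij}^2\Big)^{1/2}.$$
Then $\|X\|_a\le\max_{i,j}|X_{ij}|$, and the Cauchy–Schwarz inequality gives $\|H\circ X\|_\infty\le C\|X\|_a$.

The main tool is a continuous code for inner products along the edges of a graph. Its proof is in the Appendix.

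**Lemma 10** (Compression). *Let $R\ge k\ge1$ be integers. Let $\mathcal B$ be the set of pairs $(F,G)$ of $n\times R$ matrices whose rows have Euclidean norm at most $1$. There are a continuous map $\mathsf E:\mathcal B\to\mathbb R^{15nk}$ and a smooth map $\mathsf D$ such that*
$$\|\mathsf D(\mathsf E(F,G))-FG^{\mathsf T}\|_a\le C\sqrt R/k\qquad\text{on }\mathcal B,$$
*where $C$ is absolute.*

We extend $\mathsf E$ continuously to all pairs by first projecting each row onto the unit ball. The next lemma applies this code online.

**Lemma 11** (Tracking correlations). *Let $K=4^J$ for an integer $J\ge0$. There is a system of order at most $CnK$, with continuous resets at multiples of $\tau=K^{-3/2}$, that has the following property. When driven by $f,g:[0,1]\to[-1,1]^n$ with $1$-Lipschitz coordinates, it produces $\hat X(t)$ with*
$$\Big\|\hat X(t)-\int_0^tfg^{\mathsf T}\Big\|_a\le CK^{-5/2}\qquad(0\le t\le1).$$
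*Between resets, $\hat X(t)$ is a smooth function of $t$, the state, $f(t)$ and $g(t)$.*

*Proof.* For $0\le\ell\le J$, an interval of *level* $\ell$ is a dyadic interval of length $2^{-\ell}/K$. Level $J$ has length $\tau$. Let $f_I$ be the mean of $f$ on $I$. If $I$ has halves $I',I''$, put $\Delta f_I=(f_{I'}-f_{I''})/2$; its entries have absolute value at most $|I|$. With the same notation for $g$,
$$|I'|f_{I'}g_{I'}^{\mathsf T}+|I''|f_{I''}g_{I''}^{\mathsf T}=|I|f_Ig_I^{\mathsf T}+|I|\,\Delta f_I\Delta g_I^{\mathsf T}.$$
On an interval of level $J$, the matrix $\int_Ifg^{\mathsf T}-|I|f_Ig_I^{\mathsf T}$ equals $\int_I(f-f_I)(g-g_I)^{\mathsf T}$. Its entries are therefore at most $\tau^3$ in absolute value.

Let $t'=\tau\lfloor t/\tau\rfloor$. Let $\mathcal M(t)$ consist of the maximal intervals, among those of levels $0,\dots,J$, that lie in $[0,t]$. There are at most $K+J$ of them. Telescoping gives
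$$\int_0^tfg^{\mathsf T}=(t-t')f(t)g(t)^{\mathsf T}+\sum_{I\in\mathcal M(t)}|I|f_Ig_I^{\mathsf T}+\sum_{\ell<J}\ \sum_{\substack{I\subset[0,t]\\ \text{level }\ell}}|I|\,\Delta f_I\Delta g_I^{\mathsf T}+O(\tau^2),\tag{7}$$
where the error is entrywise and $\tau^2=K^{-3}$.

The system integrates $f$ and $g$ over the current interval of level $J$, and stores $f_I,g_I$ for $I\in\mathcal M(t)$. This takes $O(nK)$ states. When an interval of level $\ell<J$ is completed, the means on its halves are merged. The pair $(\Delta f_I,\Delta g_I)$ is then appended to a buffer for level $\ell$. Set
$$R_\ell=K2^{-\lfloor\ell/2\rfloor},\qquad k_\ell=K4^{-\ell}.$$
When that buffer holds $R_\ell$ pairs, they form two $n\times R_\ell$ matrices with rows of norm at most $|I|\sqrt{R_\ell}$. Divide by this number, store the code of Lemma 10 with parameter $k_\ell$, and empty the buffer. All these operations are continuous and occur at predetermined times.

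Define $\hat X$ by (7) without its error term, replacing each encoded batch by its rescaled decoding.

Level $\ell$ produces at most $B_\ell=K2^\ell/R_\ell\le2^{3\ell/2}$ batches. Its storage is at most
$$2nR_\ell+15nk_\ell B_\ell\le CnK2^{-\ell/2}.$$
Since $B_\ell R_\ell|I|=1$, its total decoding error is at most
$$B_\ell\cdot|I|^3R_\ell\cdot\frac{C\sqrt{R_\ell}}{k_\ell}=\frac{C|I|^2\sqrt{R_\ell}}{k_\ell}\le CK^{-5/2}2^{-\ell/4}.$$
Both bounds are summable over $\ell$. ∎

**Theorem 12** (Upper bound). *Under (A1)–(A3), for every $0<\varepsilon\le1$ there is an $\varepsilon$-accurate model of order at most $Cn\varepsilon^{-2/5}$, with equally spaced resets. It also produces $\hat W$ with $\|\hat W(t)-W(t)\|_\infty\le\varepsilon$ for all $t$. The constant depends on the scalar parameters of Section III and on a lower bound for $\gamma$, but not otherwise on the network.*

*Proof.* The model contains a copy of the neural equation,
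$$\dot{\hat y}=-c_n\hat y+\Gamma\big(\hat Wr(\hat y)+u\big),\qquad\hat y(0)=y^*.$$
The matrix $\hat W$, constructed below, is supported on the synapses and clipped entrywise to $[-w_{\max},w_{\max}]$. This alone ensures that $\|r(\hat y)\|_\infty\le r_{\max}$ and that $\hat y$ and its derivative are bounded by $C$. Hence $\hat p=\Phi(\hat y)$ has $C$-Lipschitz coordinates. We construct $\hat W$ to approximate $\mathcal W[\hat p]$, and compute $\Lambda$ from $\hat p$.

Divide time into windows of length $T=(\ln64)/c_s$. On a window starting at $t_0$, put
$$f_i(s)=\hat p_i(s)/\Lambda_i(t_0,s),\qquad g(s)=\hat p(s).$$
This window contributes
$$H\circ\Big([\Lambda(t_0,t)]\int_{t_0}^{\min\{t,t_0+T\}}fg^{\mathsf T}\Big)$$
to the last term of (3). After rescaling time and amplitude by constants, $f$ and $g$ satisfy the hypotheses of Lemma 11. Give the current window age $0$, the preceding one age $1$, and so on. For a window of age $\nu$, we have $\Lambda_i(t_0,t)\le64^{-\nu}$.

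Fix $K=4^J$. On the current window, run $J+1$ copies of the system in Lemma 11, with parameters $K4^{-\nu}$ for $\nu=0,\dots,J$. Freeze them when the window ends. While a window has age $\nu\le J$, use its copy with index $\nu$ and retain only the copies with index at least $\nu$. Discard windows of age greater than $J$. The number of states used is at most
$$\sum_{\nu=0}^J\ \sum_{\nu'=\nu}^JCnK4^{-\nu'}\le CnK.$$

We also maintain $\Lambda_i(0,t)$, $\int_0^t\Lambda_i(s,t)\,ds$, the factors $\Lambda_i(t_0,t)$ of the retained windows, and the reciprocal factor of the current window. Each obeys a scalar affine differential equation with coefficients determined by $\hat p_i$. They add $O(n(J+1))$ states.

Insert these quantities in (3) and clip to obtain $\hat W$. The resulting system satisfies Definition 4. Clipping cannot increase the error of any entry, so
$$\|\hat W-\mathcal W[\hat p]\|_\infty\le C\sum_{\nu\le J}64^{-\nu}(K4^{-\nu})^{-5/2}+C\sum_{\nu>J}64^{-\nu}\le CK^{-5/2}=:\eta.$$

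It remains to close the feedback loop. Let $e=\sup_{[0,t]}\|y-\hat y\|_\infty$. By (4), $\|W-\hat W\|_\infty\le Le+\eta$ on $[0,t]$. The maps $\Gamma$ and $r$ are $1$-Lipschitz, so variation of constants gives
$$c_ne\le dw_{\max}\,e+r_{\max}(Le+\eta).$$
By (A3), $e\le r_{\max}\eta/\gamma$ for every $t$. Both the neural and the synaptic errors are thus at most $CK^{-5/2}$. Choose the least power $K$ of $4$ that makes this at most $\varepsilon$. ∎

Theorems 9 and 12, together with $N(0)\le n+m$, give the main result.

**Corollary 13.** *Fix the activation, $\phi_{\max},c_n,c_s,c_o,u_{\max}$, and positive lower bounds for $\beta$ and $\gamma$. For each of the four models, uniformly over networks satisfying (A1)–(A3) and these bounds,*
$$N(\varepsilon)=\Theta\big(\min\{n+m,\ n\varepsilon^{-2/5}\}\big),\qquad0<\varepsilon\le\varepsilon_0.$$

*Remark 3.* Some lower bound on the learning strength is necessary. If $dh_{\max}$ and $d\bar u_{\max}$ are small compared with $\varepsilon$, all weights can be ignored and $n$ states suffice. The initial condition, on the other hand, matters only during a transient. By the contractivity results of [1], any trajectory starting in the invariant set approaches the one starting at rest exponentially fast.

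## V. Examples

The first network simulated in [1] has six neurons, six synapses, a logistic activation and constant synaptic stimuli. It passes the contractivity test and has no reciprocal connections. By Theorem 7, its twelve-state description is minimal: all models with at most eleven states have error bounded away from zero.

For a large family, take the logistic activation, $c_n=c_s=1$, $c_o=0$ and $\bar U=0$. Let every neuron receive $d$ synapses from other neurons, with $H_{ij}=\pm1/(4d)$ and arbitrary signs. Then $\beta=\gamma=1/4$, and
$$N(\varepsilon)=\Theta\big(n\min\{d,\varepsilon^{-2/5}\}\big).$$
The formulation of [1] is therefore optimal up to a constant precisely when $\varepsilon=O(d^{-5/2})$. At the coarser accuracy $\varepsilon=1/d$, which is the scale of a single synaptic weight, $\Theta(d^{2/5})$ states per neuron are necessary and sufficient for large $d$.

## VI. Conclusion and Future Work

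For the networks of Corollary 13, one state per synapse is needed up to a constant factor only at accuracy $O(d^{-5/2})$. At coarser accuracies the minimal order is $\Theta(n\varepsilon^{-2/5})$, whatever the graph, the signs, the neuron model and the learning rule. The two rules differ in their exact order, because Oja-like competition removes the redundancy between reciprocal synapses.

Our reduced model uses scheduled resets, and its decoders come from a compactness argument. We give no bound on their evaluation cost or sensitivity to noise. It remains open whether an efficiently computable, numerically stable model attains the same order. It would also be interesting to determine the exponent for smoother inputs and for networks with delays.

## Appendix: Proof of Lemma 10

All constants here are absolute. Write $X=FG^{\mathsf T}$, and let $f_i,g_j$ be the rows of $F,G$. A linear sketch will handle most rows of $X$. For the remaining rows we keep $f_i$ and approximate $G$ in a way adapted to them.

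**Step 1: most rows.** Let
$$\mathcal T=\big\{(\sqrt{a_{ij}}\,\langle f_i,g_j\rangle)_{i,j}:(F,G)\in\mathcal B\big\}.$$
By Grothendieck's inequality, $w(\mathcal T)$ is at most twice the expected maximum of $4^n$ centered Gaussian variables, each of variance $\sum_{i,j}a_{ij}\le n$. Hence $w(\mathcal T)\le Cn$.

Apply the low-$M^*$ estimate to $\mathcal T-\mathcal T$ with $nk$ measurements, and then apply Lemma 2. We obtain a linear map $S_1$ into $\mathbb R^{nk}$ and a matrix $\tilde X$, depending continuously on $S_1X$, such that
$$\sum_ie_i^2\le C_1^2\,\frac nk,\qquad e_i:=\Big(\sum_ja_{ij}(X_{ij}-\tilde X_{ij})^2\Big)^{1/2}.$$
Set
$$\delta=C_1\sqrt R/k,\qquad b_i=\min\{1,(e_i/\delta-1)_+\},\qquad F'=[b]F.$$
At most $nk/R$ indices have $e_i>\delta$, so $F'$ has at most $nk$ nonzero entries. Since $b_i=1$ whenever $e_i\ge2\delta$,
$$X=(I-[b])X+F'G^{\mathsf T},\qquad\|(I-[b])(X-\tilde X)\|_a\le2\delta.\tag{8}$$

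**Step 2: the remaining rows.** Let $f_i'$ be the rows of $F'$. For $\pi\in\mathbb R^n_{\ge0}$, define
$$M_j(\pi)=\sum_i\pi_ia_{ij}\,f_i'{f_i'}^{\mathsf T}.$$
These matrices are positive semidefinite, and $\sum_j\operatorname{tr}M_j(\pi)\le\|\pi\|_1$. Let $\vartheta(x)=2x-1+\mathrm e^{-x}$. This function is strictly convex, with $\vartheta(0)=0$ and $1\le\vartheta'\le2$ on $[0,\infty)$.

We perform $k$ rounds, indexed by $\nu=0,\dots,k-1$. Round $\nu$ starts with vectors satisfying $\|g_j^\nu\|_2\le4^{-\nu}$, where $g_j^0=g_j$. Let $\pi^\nu$ minimize
$$\sum_j\big\langle g_j^\nu,(I+M_j(\pi))^{-1}g_j^\nu\big\rangle+\frac{4^{-\nu}}k\sum_i\vartheta(\pi_i)\qquad\text{over }\pi\ge0.$$
The objective is strictly convex and coercive, so the minimizer exists and is unique. Comparison with $\pi=0$ gives
$$\|\pi^\nu\|_1\le nk\,4^{-\nu}.\tag{9}$$
Uniqueness and this uniform bound imply that $\pi^\nu$ depends continuously on the data.

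Put $M_j^\nu=M_j(\pi^\nu)$. Apply the identity
$$1=\frac1{1+\mu}+\Big(\frac\mu{1+\mu}-\frac14\Big)_++\min\Big\{\frac\mu{1+\mu},\frac14\Big\}$$
to the eigenvalues of $M_j^\nu$. The three resulting matrices depend continuously on $M_j^\nu$. Applied to $g_j^\nu$, they give a decomposition
$$g_j^\nu=\xi_j^\nu+v_j^\nu+g_j^{\nu+1}$$
with the following properties.

- We have $\|g_j^{\nu+1}\|_2\le4^{-\nu-1}$, so the next round can start.
- We have $\xi_j^\nu=(I+M_j^\nu)^{-1}g_j^\nu$. Each partial derivative of the objective is nonnegative at $\pi^\nu$, and therefore
$$\sum_ja_{ij}\langle f_i',\xi_j^\nu\rangle^2\le2\cdot4^{-\nu}/k\qquad\text{for every }i.$$
- The vector $v_j^\nu$ lies in the span $U_j^\nu$ of the eigenvectors of $M_j^\nu$ with eigenvalue greater than $1/3$. The trace bound and (9) give $\sum_j\dim U_j^\nu\le3nk\,4^{-\nu}$.

Let $V$ have rows $\sum_\nu v_j^\nu$. It depends continuously on $(F,G)$. The rows of $G-V$ are $\sum_\nu\xi_j^\nu+g_j^k$, so
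$$\|F'(G-V)^{\mathsf T}\|_a\le\sum_{\nu<k}\sqrt{2/k}\;2^{-\nu}+4^{-k}\le4k^{-1/2}.\tag{10}$$

**Step 3: counting dimensions.** Consider all tuples $(F',\pi^0,\dots,\pi^{k-1},V)$ such that:

- $F'$ has rows in the unit ball and at most $nk$ nonzero entries;
- each $\pi^\nu$ is nonnegative and satisfies (9);
- row $j$ of $V$ lies in $\sum_\nu U_j^\nu$, where $U_j^\nu$ is defined from $F'$ and $\pi^\nu$ as above.

We do not require the $\pi^\nu$ to be minimizers. These conditions can be expressed by quantified polynomial equations and inequalities, so the set of tuples is semialgebraic by the Tarski–Seidenberg theorem [19].

The matrix $F'$ contributes at most $nk$ dimensions, and the vectors $\pi^\nu$ contribute $nk$. Once these are fixed, $V$ ranges over a linear space of dimension at most $\sum_\nu3nk\,4^{-\nu}\le4nk$. The projection $\Sigma$ onto the coordinates $(F',V)$ thus has dimension at most $6nk$. By Lemma 3, some linear map $S_2$ into $\mathbb R^{12nk+1}$ is injective on $\Sigma$.

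Define
$$\mathsf E(F,G)=\big(S_1X,\ b,\ S_2(F',V)\big).$$
This map is continuous and has $13nk+n+1\le15nk$ coordinates; we pad it with zeros if necessary. Its value determines the matrix $(I-[b])\tilde X+F'V^{\mathsf T}$. By (8), (10) and $R\ge k$, that matrix is within
$$2\delta+4k^{-1/2}\le C\sqrt R/k$$
of $X$ in $\|\cdot\|_a$. Two pairs with the same code therefore have products within twice this distance of each other. Lemma 2 provides the decoder. ∎
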